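# Sharp Energy Barriers for Planar Periodic Centroidal Voronoi Tessellations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the leading-order energy of transitions between differently oriented crystals for planar periodic centroidal Voronoi tessellations (PCVTs) with constant density. Fix a flat torus of unit area and let the number $N$ of generators tend to infinity. The lowest energy at which the hexagonal pattern can be turned continuously through a fixed angle exceeds the honeycomb value $5/(18\sqrt3\,N)$ by
$$\Big(\frac{5}{78\pi}+o(1)\Big)\frac{\log N}{N^2}.$$
In particular, this is the barrier between two regular honeycombs that fit the torus and whose orientations differ by a fixed nonzero angle modulo $60^\circ$. Because the number of generators is conserved, a pair of dislocations cannot carry out the rotation. Every asymptotically optimal path passes through a configuration with exactly three well separated net dislocations. For every large $N$ we also obtain at least $\sqrt N/(\log N)^C$ noncongruent local minimizers that are separated at this level, up to an arbitrarily small relative error. The transition energies between them are attained at PCVTs of Morse index at most one.

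*Keywords:* Saddle point, transition state, energy barrier, periodic centroidal Voronoi tessellations, dislocations, geometric rigidity

## 1. Introduction

Transition states decide how long a system stays in a metastable state and by which mechanism it leaves. They can be computed for small systems, but one usually wants to know how the barrier and the mechanism behave as the system grows. This requires a lower bound valid for all paths in configuration space, which no local search can supply.

Centroidal Voronoi tessellations [7] are a natural setting for this question. Their periodic version was studied by Zhang, Emelianenko and Du [18]. It is the first application of the constrained shrinking dimer dynamics (CSDD) of Zhang and Du [17], where a saddle point with two generators per cell serves as a benchmark. For larger systems, numerical work shows a landscape with many competing local minima [11].

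Rigorous work has concentrated on the bottom of this landscape. Fejes Tóth's theorem identifies the regular honeycomb as the optimal pattern [8], and stability versions are given in [12, 4]. Smooth deformations of lattices are analyzed in [5] and, in three dimensions, in [3]. For recent rigidity results on the related Coulomb problem, see [15]. To our knowledge, not even the order of the barrier between two differently oriented honeycombs has been established.

In this paper we find its order, its sharp constant and the defects that an optimal path must create. One might expect a grain boundary to sweep across the torus, at the cost of about $\sqrt N$ cell energies. The true cost is only of order $\log N$. One might then expect a single pair of dislocations to be optimal, by analogy with vortex pairs in Ginzburg–Landau theory. This also fails. Carrying a dislocation around the torus generally changes the number of lattice sites by about $\sqrt N$, whereas the number of generators is fixed. Three dislocations are needed to turn the crystal under this constraint, and three suffice.

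Several ingredients have precedents. Logarithmic thresholds between topological sectors were found for Ginzburg–Landau functionals by Almeida [2]. The elastic interaction of dislocations in a triangular crystal is classical; see [16]. Sharp lower bounds without a separation hypothesis were proved for linear elastic models in [6, 10] and for a model on a reference lattice in [1]. Our counting of cluster mergers in Section 4.2 follows the idea of those works. We also use the rigidity estimates of [9, 14]. Here there is no reference lattice, and the defects are arbitrary. The main new step is to combine the periods of the lattice coordinates with the conservation of generators.

Section 2 formulates the results. Section 3 describes configurations of low energy, Section 4 proves the lower bounds, and Section 5 constructs the paths. The theorems are deduced in Section 6, and Section 7 concludes.

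## 2. Transition Energies of Periodic Centroidal Voronoi Tessellations

### 2.1. Formulation

We identify $\mathbb R^2$ with $\mathbb C$ and set
$$\omega=e^{i\pi/3},\qquad \mathbb L=\mathbb Z+\mathbb Z\omega,\qquad a=\frac{\sqrt3}{2},\qquad m=\frac{5\sqrt3}{72},\qquad K=\frac{5}{156\pi}.$$
A Voronoi cell of $\mathbb L$ has area $a$ and second moment $m$.

Fix any lattice $\Lambda_1$ of covolume $a$. Let $L=\sqrt N$, $\Lambda=L\Lambda_1$ and $\mathbb T=\mathbb C/\Lambda$, so that $|\mathbb T|=aN$. Let $\ell=(\ell_1,\ell_2)$ be $L$ times a fixed positively oriented basis of $\Lambda_1$. For $Y=(y_1,\dots,y_N)\in\mathbb T^N$, the energy and the *excess* are
$$\mathcal E(Y)=\int_{\mathbb T}\operatorname{dist}(x,Y)^2\,dx,\qquad e(Y)=\mathcal E(Y)-mN.$$
To pass to a torus of unit area, multiply energies by $4/(3N^2)$.

The Voronoi cells $V_i$ are taken in the periodic extension of $Y$, with a repeated generator counted once. A PCVT is a critical point of $\mathcal E$ with distinct generators. One has $e\ge0$, with equality for any honeycomb $y+e^{i\theta}\mathbb L$ that is $\Lambda$-periodic. The *transition energy* between two configurations is
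$$\mathcal B(Y^0,Y^1)=\inf\ \max_{0\le\tau\le1}e(Y(\tau)),$$
where the infimum is over all continuous paths from $Y^0$ to $Y^1$.

To measure orientation, let $-\gamma$ be the integral of $z^6$ over the Voronoi cell of $0$ in $\mathbb L$. Polar coordinates show that $\gamma>0$. The function
$$\Psi(Y)=-\frac1{\gamma N}\sum_i\int_{V_i}(x-y_i)^6\,dx$$
is continuous and equals $e^{6i\theta}$ on the honeycomb $y+e^{i\theta}\mathbb L$. When $\Psi\neq0$, the *orientation* is $\vartheta=\frac16\arg\Psi$, defined modulo $\pi/3$. Along a path we take a continuous branch.

Constants $c,C$ may depend on $\Lambda_1$. Throughout, $N$ is sufficiently large in terms of all fixed parameters.

### 2.2. Main results

The first result holds for every torus and every large $N$, whether or not a honeycomb fits.

**Theorem 2.1.**

1. *For each $\varepsilon>0$ there is $\delta>0$ with the following property. Along any path with $e\le(\frac32K-\varepsilon)\log N$, the orientation is defined and varies by at most $N^{-\delta}$.*
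2. *There are paths with $e\le\frac32K\log N+C$ along which the orientation turns through any prescribed angle.*

A configuration of bounded excess has a *lattice type*, defined in Section 4.3. It is an element of $\mathbb L^2$, modulo multiplication by $\omega$, that counts the lattice steps along $\ell_1$ and $\ell_2$. For a honeycomb it is $e^{-i\theta}\ell$.

**Theorem 2.2.** *Fix $E$, and let $Y^0,Y^1$, depending on $N$, have excess at most $E$.*

1. *If their lattice types agree, then $\mathcal B(Y^0,Y^1)\le C(E)$.*
2. *If their lattice types differ, then $(K-o(1))\log N\le\mathcal B(Y^0,Y^1)\le\frac32K\log N+C(E)$.*
3. *If their orientations differ by at least $N^{-o(1)}$ modulo $\pi/3$, then*
$$\mathcal B(Y^0,Y^1)=\big(\tfrac32K+o(1)\big)\log N .$$

For example, take $z=k(2+\omega)$, $N=7k^2$ and the hexagonal torus with $\Lambda=z\mathbb L$. The honeycombs $\mathbb L$ and $(z/\bar z)\mathbb L$ are both global minimizers, and their orientations differ by about $21.8^\circ$. After scaling to unit area, the barrier between them is $(5/(78\pi)+o(1))N^{-2}\log N$.

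Metastable states separated at this level exist for all large $N$.

**Theorem 2.3.** *Fix $\varepsilon>0$. There are at least $\sqrt N/(\log N)^C$ pairwise noncongruent local minimizers, each with $e\le K\log N+C$, such that any two of them satisfy*
$$(\tfrac32K-\varepsilon)\log N\le\mathcal B\le\tfrac32K\log N+C .$$

The next result describes the mechanism. Defect cores and their Burgers vectors are defined in Section 3.2.

**Theorem 2.4.** *Suppose that a path has $e\le(\frac32K+o(1))\log N$ and changes the orientation by at least $N^{-o(1)}$. Then at some time its cores can be divided into groups of diameter $N^{o(1)}$, exactly three of which have nonzero total Burgers vector. These vectors are $b,\omega^2b,\omega^4b$ with $|b|=1$, and the three groups are at mutual distances $N^{1/2-o(1)}$.*

Finally, transition energies are critical values. We remove translations by the linear constraint $y_1=0$, which does not change $\mathcal B$.

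**Proposition 2.5.** *Let $Y^0,Y^1$ be PCVTs with $\mathcal B(Y^0,Y^1)>\max\{e(Y^0),e(Y^1)\}$. Then there is a PCVT with excess $\mathcal B(Y^0,Y^1)$ whose projected Hessian has at most one negative eigenvalue and is not positive definite.*

If that Hessian is nonsingular, the PCVT is a constrained index-1 saddle point of the kind sought by the CSDD.

## 3. Analysis of Low-Energy Configurations

### 3.1. The energy of a single cell

We use the classical moment inequality [8]; see also [4]. If $V$ is a convex polygon with at most $k$ sides, then for every point $y$,
$$\int_V|x-y|^2dx\ge c_k|V|^2,\qquad c_k=\frac1{2k}\Big(\frac13\tan\frac\pi k+\cot\frac\pi k\Big)\ge\frac1{2\pi}. \tag{1}$$
Equality holds only for the regular $k$-gon centered at $y$.

Let $p=2m/a=5/18$, let $k_i$ be the number of sides of $V_i$, and put
$$e_i=\int_{V_i}\big(|x-y_i|^2-p\big)dx+m+0.008\,m\,(k_i-6).$$
Write $\underline\omega=(\omega^j)_{j\in\mathbb Z/6}$, and let $N'$ be the number of distinct generators.

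**Lemma 3.1.**

1. *We have $e_i\ge0$, $\int_{V_i}|x-y_i|^2dx\le C(1+e_i)$ and $\sum_ie_i+m(N-N')\le e(Y)$.*
2. *There is $\eta>0$ such that $V_i$ is a hexagon whenever $e_i\le\eta$. In that case the vectors $d=(d_j)$ from $y_i$ to its neighbors, in counterclockwise order, satisfy $\min_\phi|d-e^{i\phi}\underline\omega|^2\le Ce_i$.*
3. *In part 2, $e_i=\Phi(d)$ for a smooth rotation-invariant function $\Phi$. Moreover, $\Phi(\underline\omega+v)=Q(v)+O(|v|^3)$ for a quadratic form $Q\ge0$. For a real-linear map $Sz=\zeta z+q\bar z$,*
$$Q(S\underline\omega)=aW(S),\qquad W(S)=\tfrac59(\operatorname{Re}\zeta)^2+\tfrac16|q|^2. \tag{2}$$

**Proof.** Using (1) and minimizing over the area gives
$$e_i\ge m\big(1-c_6/c_{k_i}+0.008(k_i-6)\big).$$
Here $c_6/c_3=5/6$, $c_6/c_4<0.963$, $c_6/c_5<0.991$ and $2\pi c_6<1.0077$. So $e_i\ge0$, and $e_i\ge0.0003\,m$ unless $k_i=6$. The moment bound follows from $|V_i|^2\le2\pi\int_{V_i}|x-y_i|^2dx$. Euler's formula gives $\sum(k_i-6)\le0$, and summation proves part 1.

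If $e_i\to0$, the hexagons $V_i-y_i$ contain the origin, have bounded moment and have area tending to $a$. They are therefore bounded. By the equality case of (1), every limit is a centered regular hexagon.

Split a nearly regular hexagon into twelve right triangles with apex $y_i$. Each has an angle $\alpha$ at $y_i$ and a leg $h=|d_j|/2$. With $t=\tan\alpha$, it contributes
$$\Big(\frac t4+\frac{t^3}{12}\Big)h^4-\frac{pt}2h^2=\Big(\frac t4+\frac{t^3}{12}\Big)\Big(h^2-\frac{3p}{3+t^2}\Big)^2-\frac{3p^2}8\,\frac{\sin2\alpha}{2+\cos2\alpha}$$
to $\int(|x-y_i|^2-p)\,dx$. Expand about $h^2=1/4$ and $\alpha=\pi/6$. The linear terms cancel because the angles sum to $2\pi$, and the quadratic part of $e_i$ is
$$\sum_{12\text{ triangles}}\Big[\frac5{18\sqrt3}\Big(\Delta(h^2)+\frac{\Delta\alpha}{5\sqrt3}\Big)^2+\frac{\sqrt3}{540}(\Delta\alpha)^2\Big]. \tag{3}$$
This is positive definite in the legs and angles, and these determine $d$ up to rotation. Part 2 and the expansion of $\Phi$ follow.

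For $v=S\underline\omega$, put $q_j=\operatorname{Re}(q\omega^{-2j})$. To first order, $\Delta(h^2)=(\operatorname{Re}\zeta+q_j)/2$ in the two triangles adjacent to $d_j$. Their angle $\alpha$ is the complement of the angle opposite $d_j$ in the lattice triangle. The law of sines then gives $\Delta\alpha=-\sqrt3\,q_j$. Over the twelve triangles, $\sum q_j=0$ and $\sum q_j^2=6|q|^2$, so (3) yields (2). □

The expansion of the energy of an affinely deformed honeycomb also appears in [5]. For a unit vector $z$ we have $z\cdot Sz=\operatorname{Re}\zeta+\operatorname{Re}(q\bar z^2)$. Hence
$$\min\{W(S):z\cdot Sz=1\}=\big(\tfrac95+6\big)^{-1}=\tfrac5{39}. \tag{4}$$

### 3.2. Lattice coordinates and dislocations

We use the following theorem of Müller, Scardia and Zeppieri [14], which extends [9]. Let $D\subset\mathbb R^2$ be a bounded simply connected Lipschitz domain. Let $\beta\in L^2(D;\mathbb R^{2\times2})$ have a row-wise curl that is a finite measure. Then some rotation $R$ satisfies
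$$\|\beta-R\|_{L^2(D)}\le C_D\big(\|\operatorname{dist}(\beta,SO(2))\|_{L^2(D)}+|\operatorname{Curl}\beta|(D)\big). \tag{5}$$
The constant is unchanged under similarities of $D$.

Assume now that $e(Y)\le E$, where $2\le E\le\log N$. The letter $P$ denotes a bound of the form $CE^C$, which may change from line to line. Thus $P$ is a constant if $E$ is fixed, and a power of $\log N$ if $E=\log N$. For $A=(A_1,A_2)\in\mathbb C^2$, write $[A]=\operatorname{Im}(\bar A_1A_2)$.

**Lemma 3.2.** *There are at most $CE$ disjoint closed discs $D_k$ of radius at most $P$, called cores, and a bounded matrix field $\beta$ on $\mathbb T$ that vanishes on them, with the following properties.*

1. *On $\Omega=\mathbb T\setminus\bigcup D_k$ the Delaunay triangles are nearly equilateral. Locally $\beta=\nabla w$ there, where $w$ preserves orientation and maps each triangle affinely onto a unit triangle of $\mathbb L$.*
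2. *The measure $\mu=\operatorname{Curl}\beta$ is supported on $\bigcup\partial D_k$ and has total variation at most $P$. The Burgers vectors $b_k=\mu(\partial D_k)$ lie in $\mathbb L$ and sum to zero.*
3. *Let $F$ be the mean of $\beta$ and let $A=(F\ell_1,F\ell_2)$. There is an angle $\theta$ such that*
$$\|\beta-e^{-i\theta}\|_{L^2}\le P,\qquad|A-e^{-i\theta}\ell|\le P,\qquad|\Psi(Y)-e^{6i\theta}|\le P/L, \tag{6}$$
$$\big|[A]-aN\big|\le P. \tag{7}$$

**Proof.** Take $\eta$ small, and call a generator irregular if it is repeated or if $e_i>\eta$. There are at most $CE$ such generators, and their cells have total second moment at most $CE$. If $\operatorname{dist}(x,Y)\ge2$, the unit disc about $x$ is covered by irregular cells. Hence $\operatorname{dist}(x,Y)^2\le CE$ everywhere, and all cells have diameter at most $C\sqrt E$.

Place a disc of radius $r_0=C_1E^2$ about each irregular generator. Whenever two discs meet, replace them by a disc that contains both and whose radius is the sum of their radii. The final discs are the cores. Their radii are at most $CEr_0$.

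Away from irregular cells, all cell angles are close to $2\pi/3$. So the Voronoi vertices have degree three, and six nearly equilateral Delaunay triangles meet at each generator. Continuing from triangle to triangle defines $w$ on any disc in this region, uniquely up to $w\mapsto\omega^jw+b$ with $b\in\mathbb L$. By Lemma 3.1, the integral of $\operatorname{dist}^2(\nabla w,SO(2))$ over the region is at most $CE$.

We claim that continuation around a loop in $\Omega$ produces no rotation $\omega^j$. By (5), the rotations associated with two substantially overlapping discs of radius $r$ differ by at most $C\sqrt E/r$. The circle $\partial D_k$ is covered by a chain of $CE$ discs of radius $r_0/2$ in the regular region. The total change along it is at most $CE^{3/2}/r_0$. For large $C_1$ this forces $\omega^j=1$.

In each direction $\ell_1,\ell_2$ there is also a closed strip of width $cL/E$ that avoids the cores. The total change along it is at most $CE^{5/2}/L$. The circles and the two strips generate the first homology of $\Omega$, so the claim holds. Thus $\nabla w$ is single-valued on $\Omega$. This proves parts 1 and 2.

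Applying (5) on a period parallelogram gives the first two estimates in (6). All but $P$ generators lie at distance more than $2$ from the cores. The sixth moment of each such cell differs from $-\gamma e^{6i\theta}$ by at most $C$ times the sum of $|\beta-e^{-i\theta}|$ over the adjacent triangles. The other cells contribute at most $P$ in total. The Cauchy–Schwarz inequality now gives the third estimate.

Finally, $\Omega$ contains $2N+O(P)$ triangles, and $\det\beta$ has integral $a/2$ on each. Therefore
$$aN+O(P)=\int_{\mathbb T}\det\beta=|\mathbb T|\det F+\int_{\mathbb T}\det(\beta-F)=[A]+O(P).\qquad\square$$

The vector $A$ also records the positions of the dislocations. Write $x=s_1\ell_1+s_2\ell_2$, and choose a period parallelogram $U$ whose sides avoid the cores. Let $\Pi_1,\Pi_2\in\mathbb L$ be the line integrals of $\beta$ along its two sides. Apply Stokes' theorem to strips parallel to each side and average over their widths. Since $\mu(\mathbb T)=0$, this gives
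$$A_1=\Pi_1+\int_Us_2\,d\mu,\qquad A_2=\Pi_2-\int_Us_1\,d\mu. \tag{8}$$
Suppose that the cores are divided into groups $G$ of diameter at most $t$. Let $b_G$ be the total Burgers vector of $G$ and let $x_G$ be a point of $G$. Since every $b_k$ lies in $\mathbb L$, (8) implies
$$A\equiv\sum_Gb_G\,\big(s_2(x_G),-s_1(x_G)\big)+O(Pt/L)\pmod{\mathbb L^2}. \tag{9}$$
We call a group *charged* if $b_G\ne0$.

### 3.3. The constraint on the number of generators

Consider a path with $e\le E=\log N$. By (6), the orientation $\vartheta(\tau)$ is defined. At each time, multiply $\beta$ by a power of $\omega$ so that $\theta=\vartheta(\tau)+O(P/L)$, and let $A(\tau)$ be the resulting vector. The choices in Lemma 3.2 need not be continuous, but their effect is small.

**Lemma 3.3.** *Each $\tau$ has a neighborhood on which $|A(\tau')-A(\tau)|\le P/L$, whatever choices are made in Lemma 3.2.*

**Proof.** Delaunay triangles in $\Omega$ persist under small perturbations. So, as $\tau'\to\tau$, the two fields satisfy $\beta'=\omega^{j(x)}\beta+o(1)$ outside a set of area $P$. By (6), $\omega^{j(x)}=1$ outside another set of area $P$. Their means thus differ by at most $P/N+o(1)$. □

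By (9), a configuration with no charged group has $A$ near $\mathbb L^2$. A configuration with a single pair of unit Burgers vectors has $A$ near the union of real planes
$$\Sigma=\bigcup_{B\in\mathbb L^2}\ \bigcup_{j=0}^2\ \big(B+\omega^j\mathbb R^2\big)\subset\mathbb C^2 .$$
The next lemma shows that (7) prevents a path near $\Sigma$ from turning the crystal.

**Lemma 3.4.** *Fix $0<\delta<1/2$. There is a set $\Theta$ of at most $P$ angles modulo $\pi/3$, depending only on $N$ and $\Lambda_1$, with the following property. If $\operatorname{dist}(A(\tau),\Sigma)\le L^{-\delta}$ for all $\tau$, then $\vartheta$ varies by at most $PL^{-\delta}$. If also $\operatorname{dist}(\vartheta(0),\Theta)\ge CL^{-\delta}$, then $\vartheta$ varies by at most $P/L$.*

**Proof.** Suppose that $A(\tau)$ and $A(\tau')$ are within distance $1$ of the same plane $B+\omega^j\mathbb R^2$. By (6),
$$\big|\operatorname{Im}\big(\omega^{-j}(e^{-i\vartheta(\tau)}-e^{-i\vartheta(\tau')})\ell_k\big)\big|\le P,\qquad k=1,2.$$
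So the two orientations agree to within $P/L$ modulo $2\pi$.

Fix $\tau$. By Lemma 3.3, we can partition $[0,\tau]$ so that successive values of $A$ differ by at most $P/L$. Assign a nearest plane to each value.

Distinct parallel planes are at least $a$ apart. Two nonparallel planes meet in a single point of $\mathbb L^2$, because any two of $1,\omega,\omega^2$ form a basis of $\mathbb L$. Thus each change of plane occurs within $CL^{-\delta}$ of a *switching point* $B\in\mathbb L^2$ that lies on both planes. At that time, (6) and (7) give
$$|B-e^{-i\vartheta}\ell|\le P,\qquad[B]=aN+O(L^{1-\delta}). \tag{10}$$

If there are no switching points, or if they all coincide, then $\vartheta(\tau)$ is within $P/L$ of $\vartheta(0)$ modulo $2\pi$.

Otherwise, let $B\neq B'$ be the last pair of distinct consecutive switching points. They lie in one plane, and the orientations at both are within $P/L$ of $\vartheta(\tau)$ modulo $2\pi$. Hence $B'-B=\omega^j(k_1,k_2)$ for integers with $0<|k_1|+|k_2|\le P$. By (10),
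$$\operatorname{Im}\big(\omega^{-j}(k_1B_2-k_2B_1)\big)=[B']-[B]=O(L^{1-\delta}).$$
Replace $B$ by $e^{-i\vartheta(\tau)}\ell$, and note that $|k_1\ell_2-k_2\ell_1|\ge cL$. It follows that $\vartheta(\tau)$ is within $CL^{-\delta}$ of $\arg(k_1\ell_2-k_2\ell_1)$ modulo $\pi/3$.

Let $\Theta$ be the set of these arguments for $0<|k_1|+|k_2|\le P$. Modulo $\pi/3$, the continuous function $\vartheta$ stays within $P/L$ of $\vartheta(0)$ or within $CL^{-\delta}$ of $\Theta$. Both assertions follow. □

## 4. Lower Bounds for the Energy

### 4.1. Reduction to linear elasticity

In Fourier computations we treat vectors as elements of $\mathbb R^2$. We set $\hat f(\xi)=\int_{\mathbb T}fe^{-i\xi\cdot x}dx$ and $\xi^\perp=(-\xi_2,\xi_1)$. The forms $Q$ and $W$ are polarized in the usual way and extended to Hermitian forms.

Let $\Gamma_r$ be the periodic Gaussian with $\hat\Gamma_r=e^{-r^2|\xi|^2/2}$. For a vector measure $\nu$, define its energy at scale $r$ by
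$$g_\nu(r)=\tfrac{10}{39}\,\big\|r^2\operatorname{curl}(\nu*\Gamma_r)\big\|_{L^2(\mathbb T)}^2 .$$
Let $\chi(s)=(1+s^2)e^{-s^2}$. Since $\chi'(s)=-2s^3e^{-s^2}$, Parseval's identity gives
$$\int_r^\infty g_\nu(s)\frac{ds}s=\frac5{39|\mathbb T|}\sum_{\xi\ne0}\chi(r|\xi|)\frac{|\xi^\perp\cdot\hat\nu(\xi)|^2}{|\xi|^4}. \tag{11}$$
For $\nu=\sum_kv_k\delta_{x_k}$, Poisson summation gives
$$g_\nu(r)=K\sum_{k,l}\ \sum_{x\in x_k-x_l+\Lambda}\Big(v_k\cdot v_l-\frac{(v_k^\perp\cdot x)(v_l^\perp\cdot x)}{2r^2}\Big)e^{-|x|^2/(4r^2)}. \tag{12}$$
This is where the constant $K=\frac{10}{39}\cdot\frac1{8\pi}$ arises.

**Lemma 4.1.** *In the setting of Lemma 3.2, let $\nu=e^{i\theta}\mu$. For $1\le r\le L$,*
$$e(Y)\ge\int_r^\infty g_\nu(s)\frac{ds}s-\frac Pr .$$

**Proof.** We begin with an inequality for one cell. If $d=\underline\omega+v$ is as in Lemma 3.1(2), then for all $u\in\mathbb C^6$,
$$\Phi(d)\ge2Q(u,v)-Q(u)-C|u||v|^2-C|u|^3. \tag{13}$$
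To see this, write $d=e^{i\phi}(\underline\omega+v')$ with $|\phi|\le\pi$ and $|v'|$ minimal. Then $v=v'+i\phi\underline\omega+O(|v|^2)$. The vector $i\underline\omega$ lies in the kernel of $Q$, so $Q(u,v)=Q(u,v')+O(|u||v|^2)$. If $|v'|$ exceeds a large multiple of $|u|$, then $2Q(u,v')\le c|v'|^2\le\Phi(d)$. Otherwise, $2Q(u,v')-Q(u)\le Q(v')\le\Phi(d)+C|u|^3$. This proves (13).

Rotate the plane so that $\theta=0$. Put $H=\beta-I$, and define a smooth matrix field $S$ by $\hat S=\chi(r|\xi|)\hat H$. Since $\|H\|_{L^2}\le P$, we have
$$\|S\|_\infty\le P/r,\qquad\|\nabla^kS\|_{L^2}\le Pr^{-k}\quad(0\le k\le3).$$
Sobolev's inequality on discs of fixed radius then gives, for the triangles $T\subset\Omega$,
$$\sum_T\sup_T|S|^2\le P,\qquad\sum_T\sup_T|\nabla S|^2\le P/r^2. \tag{14}$$

Consider the generators at distance more than $2$ from the cores. Label the edges $d_{i,j}$ at $y_i$ so that $w$ increases by $\omega^j$ along $d_{i,j}$. Let $T(i,j)$ be the triangle between $d_{i,j}$ and $d_{i,j+1}$. Then
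$$v_{i,j}:=d_{i,j}-\omega^j=-H_{T(i,j)}\omega^j+O(|H_{T(i,j)}|^2).$$
We apply (13) with $u_i=-S(y_i)\underline\omega$ and sum over these generators.

Write $Q(S\underline\omega,v)=\sum_jf_j(S)\cdot v_j$, with $f_j$ linear. Central symmetry gives $f_{j+3}=-f_j$. So for constant matrices $S$ and $H$, the sum of $f_j(S)\cdot H\omega^j$ over even $j$ equals $\frac a2W(S,H)$, and so does the sum over odd $j$.

Each triangle away from the cores occurs three times as $T(i,j)$, with $j$ running through either the even or the odd residues. Its area is $\frac a2(1+O(|H_T|))$. Regrouping by triangles therefore gives
$$\sum_i\big(2Q(u_i,v_i)-Q(u_i)\big)=\int_{\mathbb T}\big(2W(S,H)-W(S)\big)dx+O(P/r).$$
Indeed, the error on $T$ is at most $C(|H_T|+|S|)(|\nabla S|+|S||H_T|)$, with suprema taken over $T$. These errors sum to at most $P/r$ by (14). The region near the cores has area $P$ and also contributes at most $P/r$. The last two terms of (13) sum to at most $P/r$ as well.

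The omitted $e_i$ are nonnegative, and $2\chi-\chi^2\ge\chi$. Hence
$$e(Y)\ge\frac1{|\mathbb T|}\sum_\xi\chi(r|\xi|)\,W(\hat H(\xi))-\frac Pr .$$
Finally, $\hat\nu=i\hat H\xi^\perp$. So (4) gives $W(\hat H)\ge\frac5{39}|\xi^\perp\cdot\hat\nu|^2/|\xi|^4$, and (11) completes the proof. □

### 4.2. Counting dislocations

Suppose that a measure $\nu$ of total variation $V$ is a sum of at most $n$ pieces, each supported within distance $t$ of a marked point. Join two marked points if their distance is at most $t$, and call the resulting components *$t$-clusters*. Given $M\ge2$, call a $t$-cluster *isolated* if it is also an $M^2t$-cluster. Let $b_G$ be the total vector mass of the cluster $G$.

**Lemma 4.2.** *If $M^2t\le cL$, then*
$$g_\nu(Mt)^{1/2}\ge\Big(K\sum_{G\text{ isolated}}|b_G|^2\Big)^{1/2}-\frac{CnV}M. \tag{15}$$
*Moreover, for a fixed set of marked points,*
$$\int_0^\infty\#\{\text{nonisolated }t\text{-clusters}\}\,\frac{dt}t\le4n\log M. \tag{16}$$

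**Proof.** Put $r=Mt$. Moving mass of total variation $V$ through distance at most $D$ changes $r^2\operatorname{curl}(\nu*\Gamma_r)$ by at most $CVD/r$ in $L^2$. So we may collapse each cluster to one of its marked points, with error $CnV/M$.

Around each such point take the disc of radius $Mr/3$. Outside this disc, the contribution of $G$ has norm at most $C|b_G|/M$ by Gaussian decay. Inside, by (12), its norm multiplied by $\sqrt{10/39}$ is $\sqrt K|b_G|+O(|b_G|/M)$. The disc of an isolated cluster meets no other disc. Integrating over the discs of the isolated clusters proves (15).

Let $n(t)$ be the number of $t$-clusters. At most $2(n(t)-n(M^2t))$ of them are nonisolated. Since $n(t)$ is nonincreasing and at most $n$, (16) follows. □

**Proposition 4.3.** *Fix $0<\delta<1/30$, and let $e(Y)\le\log N$.*

1. *If $\operatorname{dist}(A,\mathbb L^2)\ge L^{-\delta}$, then $e(Y)\ge2K(1-5\delta)\log L$.*
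2. *If $\operatorname{dist}(A,\Sigma)\ge L^{-\delta}$, then $e(Y)\ge3K(1-5\delta)\log L$.*
3. *If in part 2 also $e(Y)\le3K(1+\delta)\log L$, then the cores form groups of diameter at most $L^{21\delta}$, exactly three of which are charged. These three have Burgers vectors $b,\omega^2b,\omega^4b$ with $|b|=1$, and their mutual distances are at least $L^{1-2\delta}$.*

**Proof.** Take $\nu=e^{i\theta}\mu$ and mark the centers of the cores. Then $n\le C\log N$ and $V\le P$. Let $M$ be a fixed power of $\log N$ with $nV/M\to0$. A nonzero sum of squared lengths of vectors in $\mathbb L$ is at least $1$. So (15) gives
$$g_\nu(Mt)\ge(K-o(1))\sum_{G\text{ isolated}}|b_G|^2,\qquad L^\delta\le t\le L^{1-2\delta}. \tag{17}$$
By Lemma 4.1, the integral of the left side against $dt/t$ over this range is at most $e(Y)+o(1)$.

We first reduce the number of charges. By (16) and (17), the number of charged $t$-clusters has integral at most $C\log N\log\log N$ over $[L^\delta,L^{2\delta}]$. So at some $t_0$ in this interval there are at most $C\delta^{-1}\log\log N$ charged clusters.

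Collapse each $t_0$-cluster to a point and discard the uncharged ones. For $t\ge t_0$, this changes $g_\nu(Mt)^{1/2}$ by at most $CnV/M=o(1)$. Hence (17) remains valid for the $t$-clusters of the remaining points.

Let $J(t)=\sum|b_G|^2$, summed over all of these new clusters. By (16), they are all isolated except for $t$ in a set $X$ of logarithmic measure $O((\log\log N)^2)$. Thus
$$e(Y)+o(1)\ge(K-o(1))\int_{[L^{2\delta},L^{1-2\delta}]\setminus X}J(t)\,\frac{dt}t. \tag{18}$$

The new clusters, together with the discarded ones, divide the cores into groups of diameter at most $Pt$. For $t\le L^{1-2\delta}$, the error in (9) is therefore $o(L^{-\delta})$. The Burgers vectors sum to zero, and the nonzero squared lengths in $\mathbb L$ are $1,3,4,\dots$. There are consequently only two ways to have $J(t)<3$:

- If $J(t)<2$, no group is charged, so $\operatorname{dist}(A,\mathbb L^2)=o(L^{-\delta})$.
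- If $J(t)=2$, there is one pair of opposite unit vectors, so $\operatorname{dist}(A,\Sigma)=o(L^{-\delta})$.

Hence $J\ge2$ in part 1 and $J\ge3$ in part 2. Both bounds follow from (18).

In part 3, suppose that $J\ge4$ throughout $[L^{2\delta},L^{20\delta}]$. Then (18) gives $e(Y)\ge(3+6\delta-o(1))K\log L$, a contradiction. So $J(t)=3$ for some $t\le L^{20\delta}$. This means that there are three charged groups, carrying unit vectors with sum zero. If two of them were within $L^{1-2\delta}$ of each other, we could merge them in (9) and obtain $\operatorname{dist}(A,\Sigma)=o(L^{-\delta})$, which is excluded. □

### 4.3. Configurations of bounded excess

Let $E$ be fixed, so that $n$, $V$ and $P$ are bounded, and choose $M$ to be a large constant. Lemma 4.1 bounds $\int_1^\infty g_\nu\,dr/r$. By (15) and (16), there is then a scale $t\le C(E)$, larger than the core radii, at which all clusters are isolated and uncharged.

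Enclose each cluster in a disc, and merge the discs as before. We obtain boundedly many cores of bounded radius, each with zero Burgers vector. By (8),
$$A=B+O(1/L),\qquad B=(\Pi_1,\Pi_2)\in\mathbb L^2. \tag{19}$$
The *lattice type* of $Y$ is $B$ modulo multiplication by $\omega$. By Lemma 3.3, it does not depend on the choices made.

## 5. Construction of Transition Paths

### 5.1. An upper bound by triangles

For a triangle $T$ close to a unit equilateral one, put
$$\varphi(T)=\int_T\big(\operatorname{dist}(x,\text{vertices of }T)^2-p\big)dx+\frac m2 .$$
Suppose that $T$ is the image of a unit equilateral triangle under $I+S$. Two copies of $T$ form a period cell of a lattice with acute Delaunay triangles. So (2) gives
$$\varphi(T)=\tfrac a2W(S)+O(|S|^3). \tag{20}$$

**Lemma 5.1.** *Consider at least $2N-C_1$ such triangles, with vertices in $Y$ and total area at most $aN+C_1$. Suppose that the part of $\mathbb T$ they do not cover has area at most $C_1$ and lies within distance $C_1$ of $Y$. Then $e(Y)\le\sum_T\varphi(T)+C(C_1)$.*

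**Proof.** We have $\mathcal E(Y)\le\sum_T(\varphi(T)+p|T|-m/2)+C_1^3$. Now use $pa=2m$. □

### 5.2. Configurations with three dislocations

For $v\in\mathbb R^2$, define a matrix field $H_v$ of mean zero as follows. For $\xi\ne0$, let $\hat H_v(\xi)$ be the unique minimizer of $W$ subject to $i\hat H_v\xi^\perp=v$. It is linear in $v$, and by (4),
$$W(\hat H_v)=\frac5{39}\frac{|\xi^\perp\cdot v|^2}{|\xi|^4}.$$
The multiplier is smooth away from zero and homogeneous of degree $-1$. The standard kernel bounds therefore give $|\nabla^jH_v(x)|\le C|v|\operatorname{dist}(x,0)^{-1-j}$ for $j=0,1$, uniformly in $N$.

Our parameters are an angle $\theta\in\mathbb R$ and a matrix $F$ with $|e^{i\theta}F-I|\le C_0/L$. Constants below may depend on $C_0$. Put $A=(F\ell_1,F\ell_2)$, $b_k=\omega^{2k}$ for $k=0,1,2$, and $x_0=0$. Define $x_1,x_2$ by the linear equations
$$A=\sum_{k=1}^2b_k\big(s_2(x_k),-s_1(x_k)\big). \tag{21}$$
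Set
$$H=\sum_{k=0}^2H_{e^{i\theta}b_k}(\cdot-x_k),\qquad\beta=F+e^{-i\theta}H,\qquad\rho=\operatorname{dist}(\cdot,\{x_0,x_1,x_2\}).$$
Then $|H|\le C/\rho$, $|\nabla H|\le C/\rho^2$ and $\operatorname{Curl}\beta=\sum b_k\delta_{x_k}$.

By (8) and (21), all periods of $\beta$ lie in $\mathbb L$. So $\beta=\nabla w$ for a map $w:\{\rho>0\}\to\mathbb C/\mathbb L$, unique up to a constant. The generators will be placed on
$$Z_R=\{x:\rho(x)>R,\ w(x)=0\}.$$
Their number is governed by the continuous function
$$\mathcal N(\theta,F)=N\det F+\frac1a\int_{\rho>1}\det H\,dx .$$
The integral here is $O(\log L)$. We call $(\theta,F)$ *$C_0$-admissible* if also $|\mathcal N-N|\le C_0$.

**Lemma 5.2.** *Let $R$ be a sufficiently large constant depending on $C_0$. For $C_0$-admissible parameters, $N-C\le\#Z_R\le N-1$. The set $\mathcal C$ of configurations containing $Z_R$ is path-connected, and on it*
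$$e\le3K\log L+C,\qquad\Psi=e^{6i\theta}+O(1/L).$$
*If $x_2=x_0$ in $\mathbb T$, then $e\le2K\log L+C$ on $\mathcal C$. If $A\in\mathbb L^2$, then $e\le C$ on $\mathcal C$.*

**Proof.** On $\{\rho>R/2\}$, local lifts of $w$ are nearly isometric. The preimages of the cells of $\mathbb L$ tile $\{\rho>R\}$, apart from a layer of area $O(R)$. Since $H$ has mean zero and $\int_{\rho\le R}|H|\le CR$,
$$\#Z_R=\frac1a\int_{\rho>R}\det\beta\,dx+O(R)=\mathcal N-\frac{|\{\rho\le R\}|}a+O(R).$$
The area on the right lies between $\pi R^2$ and $3\pi R^2$. This proves the bounds on $\#Z_R$.

In particular, at least one generator is spare. A spare generator can be moved onto a site of $Z_R$, which releases the generator there. Repeating this realizes any labeling, so $\mathcal C$ is path-connected.

Join the points of $Z_R$ that are neighbors in lattice coordinates. This gives $2N+O(1)$ nonoverlapping triangles that cover $\{\rho>R+2\}$. Each is the image of a unit equilateral triangle under $I-H+O(\rho^{-2}+L^{-1})$. The functions $\rho^{-3}$ and $(L\rho)^{-1}$ have bounded integrals over $\{\rho>R\}$. So (20) and Lemma 5.1 give
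$$e\le\int_{\rho>R}W(H)\,dx+C\qquad\text{on }\mathcal C.$$

For $\rho\ge1$ we have $|H-H*\Gamma_1|\le C\rho^{-2}$. Also $e^{-s^2}\le\chi(s)$. With $\nu=\sum e^{i\theta}b_k\delta_{x_k}$, (11) therefore yields
$$e\le\int_{\mathbb T}W(H*\Gamma_1)\,dx+C\le\int_1^\infty g_\nu(r)\frac{dr}r+C .$$
By (11), the range $r\ge L$ contributes $O(1)$. On $1\le r\le L$ we use (12):

- The three terms with $k=l$ and $x=0$ contribute $3K\log L$.
- The terms $b_k\cdot b_l=-\frac12$ with $k\neq l$ are negative and can be dropped.
- All other terms contribute $O(1)$. This follows from Gaussian decay over the periodic images and from the uniform bound on $\int_0^\infty|x|^2r^{-3}e^{-|x|^2/(4r^2)}dr$.

This proves $e\le3K\log L+C$. If $x_2=x_0$, then $\nu$ consists of two opposite unit charges, and the same argument gives $2K\log L+C$. If $A\in\mathbb L^2$, all three points coincide in $\mathbb T$, because $b_1,b_2$ form a basis of $\mathbb L$. In that case $H=0$.

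Finally, all cells have bounded diameter. All but boundedly many are within $C/\rho$ of a regular hexagon of orientation $\theta$. The mean of $1/\rho$ is $O(1/L)$, which gives the estimate for $\Psi$. □

### 5.3. Moving the dislocations

**Lemma 5.3.** *Let $(\theta,F)$ and $(\theta',F')$ be $C_0$-admissible. For a sufficiently large constant $R$, the corresponding sets $\mathcal C$ and $\mathcal C'$ are joined by a path with $e\le3K\log L+C$. Along it the orientation changes by $\theta'-\theta+O(1/L)$.*

**Proof.** We first connect the parameters. Interpolate $\theta$ and $e^{i\theta}F$ linearly to obtain $(\theta_\tau,F_\tau)$. Along this path, $\mathcal N=N+O(L)$.

To correct the count, put $F_{\tau,s}=(1+s/N)^{1/2}F_\tau$ for $|s|\le C_2L$. By (21), this moves the dislocations by at most $C|s|$. Within distance $C(1+|s|)$ of them, the integral of $|\det H|$ over $\{\rho>1\}$ is at most $C\log(2+|s|)$. Farther away, $\det H$ changes by at most $C|s|\rho^{-3}$. Hence
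$$\mathcal N(\theta_\tau,F_{\tau,s})=\mathcal N(\theta_\tau,F_\tau)+s\det F_\tau+O(\log(2+|s|)). \tag{22}$$

For large $C_2$, the function $\mathcal N-N$ has opposite signs on the sides $s=\pm C_2L$ of the parameter rectangle. Its zero set therefore contains a compact connected set joining $\tau=0$ to $\tau=1$. At these two ends, (22) shows that any zero has $|s|\le C$, and that $\mathcal N-N$ is bounded between it and $s=0$. So the given parameters lie in a connected set of $C_0'$-admissible parameters, where $C_0'$ depends only on $C_0$. Choose $R$ for this larger constant.

Now change the parameters, or the additive constant in $w$, by a small amount that may depend on $N$. The points of $Z_{R+1}$ are then arbitrarily close to distinct points of the new set $Z_R'$. Starting in $\mathcal C$, move these points to their new positions. Then use the other generators to fill the rest of $Z_R'$.

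Throughout this motion, the configuration contains a small perturbation of $Z_{R+1}$. By continuity and Lemma 5.2, applied with $R+1$, we have $e\le3K\log L+C$ and $\Psi=e^{6i\theta}+O(1/L)$. By connectedness, finitely many such steps join $\mathcal C$ to $\mathcal C'$. □

**Lemma 5.4.** *Let $e(Y)\le E$ with $E$ fixed. Take $B$ from (19), and define $F_0$ by $F_0\ell_k=B_k$. Then $(\theta,F_0)$ is $C(E)$-admissible. Moreover, $Y$ is joined by a path with $e\le C(E)$ to the set $\mathcal C$ associated with the map $x\mapsto F_0x$.*

**Proof.** For these parameters $H=0$, so admissibility follows from (6), (7) and (19).

Use the uncharged cores of Section 4.3. The lattice coordinates of $Y$ can be written as $F_0(x+u(x))$, where $u$ is single-valued on $\Omega$. Extend $u$ across the cores so that $\|\nabla u\|_{L^2}+\|\nabla u\|_\infty\le C$. Move each generator along $y_i+\tau u(y_i)$, for $0\le\tau\le1$.

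The maps $\mathrm{id}+\tau u$ are uniformly Lipschitz and have degree one. So they are onto, and their Jacobians have integral $aN$. On all but boundedly many Delaunay triangles in $\Omega$, $|\nabla u|$ is small. The images of these triangles satisfy the hypotheses of Lemma 5.1. By (20), the sum of their values of $\varphi$ is bounded. Hence $e\le C$ during the motion.

At $\tau=1$ these images are triangles of the lattice $F_0^{-1}\mathbb L$. By surjectivity, all but boundedly many lattice sites are occupied. Keep one generator on each occupied site of $Z_R$, and move the others to fill $Z_R$. The lattice triangles have $\varphi=O(1/N)$, so Lemma 5.1 again gives $e\le C$. □

## 6. Proofs of the Main Results

### 6.1. Barriers and metastable states

We first note that every orientation is realized by a configuration with at most one dislocation pair. Given $\theta$, choose $B\in\mathbb L^2$ within a bounded distance of $e^{-i\theta}\ell$. Consider $A=B+b_1k$ with $k\in\mathbb R^2$, so that (21) gives $x_2=x_0$ in $\mathbb T$.

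The function $k\mapsto[A]$ is affine, has gradient at least $cL$, and equals $aN+O(L)$ at $k=0$. Since $\mathcal N=[A]/a+O(\log L)$, some bounded $k$ gives $\mathcal N=N$. Lemma 5.2 then provides a configuration $Y_\theta$ with
$$e(Y_\theta)\le K\log N+C,\qquad\vartheta(Y_\theta)=\theta+O(1/L). \tag{23}$$

**Proof of Theorem 2.1.** Choose $0<\delta<1/30$ with $\frac{15}2K\delta<\varepsilon$. By Proposition 4.3(2), $\operatorname{dist}(A,\Sigma)<L^{-\delta}$ along any path as in part 1. Lemma 3.4 bounds the variation of the orientation by $PL^{-\delta}\le N^{-\delta/3}$. This proves part 1, with $\delta/3$ in place of $\delta$. Part 2 follows by applying Lemma 5.3 to the configurations $Y_\theta$. □

**Proof of Theorem 2.2.** Part 1 follows from Lemmas 5.4 and 5.2. The upper bounds in parts 2 and 3 follow from Lemmas 5.4 and 5.3. The lower bound in part 3 follows from Theorem 2.1(1).

For the lower bound in part 2, it suffices to consider paths with $e\le\log N$. By (19) and Lemma 3.3, $A$ moves in steps of size $P/L$ between small neighborhoods of two different points of $\mathbb L^2$. So at some time $\operatorname{dist}(A,\mathbb L^2)\ge1/4$. Apply Proposition 4.3(1) and let $\delta\to0$. □

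**Proof of Theorem 2.3.** We may assume $\varepsilon<K/2$. Choose $\delta$ as in the proof of Theorem 2.1. Let $\mathcal O_\theta$ be the component of the open set $\{e<(\frac32K-\varepsilon)\log N\}$ that contains $Y_\theta$. By (23), the minimum of $e$ over the closure of $\mathcal O_\theta$ is attained in $\mathcal O_\theta$. This gives a local minimizer with $e\le K\log N+C$.

By Lemma 3.4, for all $\theta$ outside a set of measure $PL^{-\delta}=o(1)$, the orientation on $\mathcal O_\theta$ stays within $P/L$ of $\theta$. We can therefore select $L/(\log N)^C$ angles whose components have disjoint ranges of orientation.

Translations and relabelings do not change $\Psi$, and the torus has at most twelve linear isometries. So at least one twelfth of the selected minimizers are pairwise noncongruent. They lie in different components, which gives the lower bound on $\mathcal B$. For the upper bound, join each minimizer to $Y_\theta$ inside $\mathcal O_\theta$ and apply Lemma 5.3. □

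**Proof of Theorem 2.4.** Fix $0<\delta<1/30$. For large $N$ the rotation exceeds $PL^{-\delta}$. By Lemma 3.4, there is a time at which $\operatorname{dist}(A,\Sigma)>L^{-\delta}$, and Proposition 4.3(3) applies at that time. Now let $\delta$ tend to zero sufficiently slowly with $N$. □

### 6.2. Existence of the saddle point

**Proof of Proposition 2.5.** Here $N$ is fixed. Let $\mathcal M$ be the manifold of configurations with distinct generators and $y_1=0$. Collisions have codimension two, so paths in $\mathcal M$ give the same transition energy.

On $\mathcal M$ we have $\nabla_{y_i}\mathcal E=2\int_{V_i}(y_i-x)\,dx$. The cells are intersections of smoothly varying half-planes with distinct boundary lines, so this expression is $C^1$. Thus $\mathcal E$ is $C^2$; compare [13].

Add to $\mathcal E$ the penalty $\sum_{i<j}f_\sigma(\operatorname{dist}(y_i,y_j))$. Here $f_\sigma$ is smooth and nonincreasing, vanishes on $[\sigma,\infty)$, and tends to infinity at $0$. We claim that, as $\sigma\to0$, the critical points of the penalized energy stay uniformly away from collisions.

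Suppose instead that along a sequence of critical points, the generators with indices in a maximal set $G$, $|G|\ge2$, converge to one point $x$. Move them radially away from their barycenter, with velocities $u_i$ proportional to their displacements from it and normalized by $\max|u_i|=1$. This variation is allowed, by translation invariance. The derivative of the penalty is nonpositive. Along a subsequence, the derivative of $\mathcal E$ tends to
$$-2\int_V\max_{i\in G}\,(z-x)\cdot u_i\,dz,$$
where $V$ is the limiting Voronoi cell of $x$. This is negative, because the $u_i$ sum to zero and do not all vanish. That contradicts criticality and proves the claim. In particular, for small $\sigma$ the penalty vanishes near all critical points.

The penalized energy is proper on $\mathcal M$. Approximate it in $C^2$ by smooth proper Morse functions. For each of these, the sublevel components containing $Y^0$ and $Y^1$ first merge at the level of an index-1 critical point. Passing to the limit gives a PCVT at the penalized transition level. Its Hessian has at most one negative eigenvalue and at least one nonpositive eigenvalue.

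Every fixed path in $\mathcal M$ has zero penalty for small $\sigma$. So the penalized transition energies tend to $\mathcal B(Y^0,Y^1)$. By the claim, the corresponding PCVTs have a limit point in $\mathcal M$, and it has the required properties. □

## 7. Conclusion

For planar PCVTs with constant density, the energy needed to turn the crystal is, to leading order, the elastic energy of three dislocations. It does not depend on the shape of the torus or on the size of the fixed rotation angle. A dislocation pair is enough to realize any orientation, but conservation of the number of generators prevents a pair from producing a finite rotation. The gap between the two energies creates a growing number of local minimizers, with depths that diverge in units of the cell energy.

The example $N=7k^2$ may serve as a large benchmark with a known asymptotic answer, of the kind called for in [17]. The configurations of Section 5.2 are natural initial guesses for a saddle search.

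Some questions remain open. We have shown that every asymptotically optimal path visits a state with three dislocations. We have not shown that the saddle point of Proposition 2.5 is itself such a state, or that it is nondegenerate. When the misorientation is as small as a negative power of $N$, Theorem 2.2 locates the constant only between $K$ and $\frac32K$. It would also be interesting to find the corresponding barriers for the generalized Thomson problem, where curvature forces defects even in the ground state.
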